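\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,bbm,amsthm,enumitem,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\providecommand{\N}{\mathbb{N}}
\providecommand{\R}{\mathbb{R}}
\providecommand{\1}{\mathbbm{1}}
\newcommand{\rl}{\mathcal{R}}
\newcommand{\nder}{\mathcal{D}}
\newcommand{\jac}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The price of the chain rule for {ReLU} networks -- exact repair and exponential depth bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formal chain rule yields the derivative of a ReLU network almost everywhere, but on the exceptional set it may return a matrix outside the generalized Jacobian. We ask whether a better network for the same function avoids this. For the fixed convention $\ReLU'(0)=0$ it does: every network has an equivalent one of polynomial size whose formal derivative is correct at every point. Correctness which survives small perturbations of the weights is exponentially more expensive. We exhibit maps $\R^3\to\R^2$, realized with constant depth and size $\mathcal{O}(m)$, for which a stable chain rule of accuracy $\mathcal{O}(1/m)$ at a single point requires depth $2^{\Omega(m)}$, regardless of the width. This bound is attained. Exponential depth is also necessary to keep a bi-Lipschitz estimate stable within any constant factor. Finally, we give a scalar function of two variables for which no ReLU network satisfies Clarke's chain rule with equality.
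\end{abstract}

\section{Introduction}
Applications of neural networks to differential equations, inverse problems and generative models require control of derivatives as well as of values. Accordingly, approximation results for ReLU networks have been extended to Sobolev norms and Lipschitz constants~\cite{BEGJ,GKP,HK}. Berner, Elbr\"achter, Grohs and Jentzen~\cite{BEGJ} base such estimates on the network derivative, which is the result of backpropagation with $\ReLU'(0)=0$. They prove that it is correct almost everywhere (a.e.). They also observe that on the remaining nullset it can leave the subdifferential, already for an approximation of $x\mapsto x^2$, and that no other value of $\ReLU'(0)$ prevents this in general.

The nullset matters for regularity estimates. Every matrix that the chain rule produces there, by declaring each neuron at its kink active or inactive, is the true Jacobian of an arbitrarily close network on an open set (Lemma~\ref{lem:pert}). An a.e.\@ estimate is therefore stable under perturbation of the weights only if it holds for all these matrices. As a function is realized by many networks, one may hope to choose one for which the chain rule gives no wrong answers. We study what this costs.

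For the fixed convention the cost is polynomial (Theorem~\ref{thm:repair}). Our main result, Theorem~\ref{thm:main}, shows that stability can force a depth which is exponential in the size of the given network. The bound is unconditional, allows arbitrary width and real weights, and applies to every network that approximates the derivative of the target within the constant $1/4$. For comparison, two hidden layers realize any continuous piecewise linear function of three variables~\cite{ABMM}.

Earlier work either changes the algorithm or studies a given network. Correct generalized derivatives can be computed by breaking ties along a direction~\cite{Nes,KB,KL}. Theorem~\ref{thm:repair} moves this idea into the network, so that unmodified backpropagation carries it out. Kakade and Lee~\cite{KL} single out numerical stability as the main question left open by this approach. Our lower bounds show that plain backpropagation cannot be stabilized efficiently by rewriting the network. The set of all outputs of the chain rule is a conservative field~\cite{BP,BBPP}, and conditions under which it is exact for a given representation appear in~\cite{TS1,TS2,LPA,BB}. The closest depth bound we know is due to Grillo and Mont\'ufar~\cite{GM}, who separate consecutive depths among networks with generic weights. We are not aware of earlier lower bounds for the error of the chain rule that range over all networks for a function. A Boolean analogue, with a different proof, is the cost of hazard-free circuits~\cite{haz}.

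Section~\ref{sec:repair} contains the repair and Section~\ref{sec:main} the depth bounds. In Section~\ref{sec:sharp} we give a matching construction, and in Section~\ref{sec:scalar} we treat scalar functions. The last two sections discuss consequences for approximation and for training.

\section{Setting}
We use the formalism of~\cite{BEGJ}. A network $\Phi=((A_k,b_k))_{k=1}^L$ of depth $L$, with $A_k\in\R^{N_k\times N_{k-1}}$, has the realization
\[
\rl\Phi=W_L\circ\ReLU\circ\,W_{L-1}\circ\dots\circ\ReLU\circ\,W_1,
\]
where $W_k(x)=A_kx+b_k$. This map is continuous piecewise linear (CPL). The size of $\Phi$ is the number of non-zero weights plus $N_0+\dots+N_L$. We number the hidden neurons by $j=1,\dots,N$ and write $s_j(x)$ for the argument of the $j$-th ReLU. The neuron is \emph{tied} at $x$ if $s_j(x)=0$. The Euclidean and spectral norms are denoted by $|\cdot|$ and $\|\cdot\|$.

A vector $g\in[0,1]^N$ of \emph{gates} defines one diagonal matrix $G_k$ for each hidden layer, and we put
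\[
J(g):=A_LG_{L-1}A_{L-1}\cdots G_1A_1 .
\]
This is affine in each single $g_j$. Let $Q(x)$ be the box of all $g\in[0,1]^N$ with $g_j=1$ if $s_j(x)>0$ and $g_j=0$ if $s_j(x)<0$. The possible outputs of the chain rule form the set
\[
\jac\Phi(x):=\{J(g)\colon g\in Q(x)\}.
\]
The network derivative $\nder\Phi(x)$ is the element obtained by setting the tied gates to zero. By \cite[Thm.~III.1]{BEGJ} it equals $D(\rl\Phi)(x)$ for a.e.\@ $x$. If $y,y'$ are close to $x$, then $Q(y)\subseteq Q(x)$, and taking the difference quotients of the ReLUs as gates shows that
\begin{equation}\label{eq:secant}
\rl\Phi(y)-\rl\Phi(y')=J(g)(y-y')\ \text{ for some }g\in Q(x).
\end{equation}

For a CPL map $f$ let $\partial_Bf(x)$ be the set of Jacobians of its full-dimensional pieces adjacent to $x$. Clarke's generalized Jacobian~\cite{Cla} is $\partial f(x):=\conv\partial_Bf(x)$. By the above, $\partial_B(\rl\Phi)(x)\subseteq\jac\Phi(x)$. We define the \emph{defect}
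\[
\delta(\Phi,f,x):=\max_{g\in Q(x)}\dist\big(J(g),\partial f(x)\big).
\]
For $f=\rl\Phi$ it vanishes exactly when Clarke's chain rule $\partial f(x)\subseteq\conv\jac\Phi(x)$ holds with equality. An \emph{$\eta$-perturbation} of $\Phi$ is a network obtained by changing each bias by at most $\eta$.

\begin{lemma}\label{lem:pert}
Let $g\in Q(x)$ and $\eta>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $g\in\{0,1\}^N$, then some $\eta$-perturbation $\Phi'$ has no tied neuron at $x$ and satisfies $D(\rl\Phi')(x)=J(g)$.
\item For every vector $e$ there are $t\in(0,\eta)$ and an $\eta$-perturbation $\Phi'$ with $\rl\Phi'(x+te)-\rl\Phi'(x)=tJ(g)e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any prescribed values $s_j'$ of the arguments at $x$ are produced by a unique choice of hidden biases, which depends continuously on these values. Keep $s'_j=s_j(x)$ for the neurons that are not tied, and let $t>0$ be small. For (a) put $s_j'=(2g_j-1)t$ for the tied ones. For (b) let $z_j$ be the entry of $A_kG_{k-1}\cdots G_1A_1e$ belonging to neuron $j$ of layer $k$. For tied $j$ put $s'_j=-(1-g_j)tz_j$ if $z_j\ge0$, and $s_j'=-g_jtz_j$ otherwise. Then every neuron satisfies
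\[
\ReLU(s_j'+tz_j)-\ReLU(s_j')=g_jtz_j ,
\]
and induction over the layers gives the claim.
\end{proof}

The maximum defining the defect is attained at a vertex of $Q(x)$. Hence arbitrarily small perturbations have true Jacobians at distance $\delta(\Phi,f,x)$ from $\partial f(x)$. Conversely, by continuity, all Jacobians of nearby networks at nearby points are close to $\jac\Phi(x)$. In this sense the defect measures stability exactly.

We describe constructions as \emph{programs}, i.e.\@ sequences of nodes each of which is an affine combination, or the ReLU, of inputs and earlier nodes. The size of a program counts nodes and edges, and its depth is the length of a longest path. The objects $\nder$ and $\jac$ are defined by the formal chain rule as before, and \eqref{eq:secant} remains valid. We always use
\begin{align*}
\max\{a,b\}&=a+\ReLU(b-a),\\
\min\{a,b\}&=a-\ReLU(a-b),\\
\clip(s,\tau)&=\min\{\max\{s,-\tau\},\tau\}.
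\end{align*}
For any gates, the formal derivative of such a maximum or minimum is a convex combination of those of its arguments.

\begin{lemma}\label{lem:prog}
A program of size $S$ and depth $K$ can be converted into a network of size $\mathcal{O}(SK)$ and depth $\mathcal{O}(K)$ with the same realization. One may preserve either (a) $\nder$ at all points, or (b) $\jac$ at a prescribed point.
\end{lemma}
\begin{proof}
It suffices to carry the value of each node through the layers. The function
\[
\iota_p(s):=p+\ReLU(s-p)-\ReLU(p-s)
\]
is the identity and has ties only at $s=p$. For (b) use $\iota_p$ with $p$ different from the value of the node at the prescribed point. For (a) double every layer, replace $\ReLU$ by $\ReLU\circ\ReLU$, and carry values by $\iota_0\circ\iota_0+\iota_1\circ\iota_1-\iota_0\circ\iota_1$. Its network derivative is $\1_{s\ne0}+\1_{s\neq1}-\1_{s\neq0}\1_{s\neq1}=1$.
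\end{proof}

\section{Repairing the network derivative}\label{sec:repair}
We first show that wrong values of $\nder\Phi$ can always be removed. The tool is the well-known program for the zero function whose formal derivative is not zero (cf.~\cite{KL,BP}).

\begin{theorem}\label{thm:repair}
For every network $\Phi$ of depth $L$ and size $M$ there is a network $\Psi$ of depth $\mathcal{O}(L+\log^2M)$ and size $\mathcal{O}(M^2(L+\log^2M))$ such that $\rl\Psi=\rl\Phi$ and
\[
\nder\Psi(x)\in\partial_B(\rl\Phi)(x)\quad\text{for every }x.
\]
\end{theorem}
\begin{proof}
For neuron $j$ of layer $k$ let $u_j(g)$ be the corresponding row of $A_kG_{k-1}\cdots G_1A_1$. Choose a vector $v$ with $0<|u_j(g)v|\le1/2$ for each of the finitely many non-zero rows $u_j(g)$ with $g\in\{0,1\}^N$. Given $x$, define $g^+\in Q(x)$ layer by layer: a tied neuron receives the gate $1$ if $u_j(g^+)v>0$, and $0$ otherwise.

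Let $t(x)$ be the smallest non-zero number among $1,|s_1(x)|,\dots,|s_N(x)|$. For $0<t\le t(x)$, induction over the layers gives
\begin{equation}\label{eq:ray}
\begin{split}
s_j(x+tv)&=s_j(x)+t\,u_j(g^+)v,\\
g_j^+&=\1_{s_j(x+tv)>0}.
\end{split}
\end{equation}
If $s_j(x+tv)=0$, then $u_j(g^+)=0$ by the choice of $v$ and $t$. A second induction therefore shows that $s_j$ and $\ReLU\circ\,s_j$ are affine near $x+tv$, with derivatives $u_j(g^+)$ and $g_j^+u_j(g^+)$. Letting $t\to0$ we obtain $J(g^+)\in\partial_B(\rl\Phi)(x)$.

The function $t(x)$ is discontinuous, so a network cannot compute it. We try all candidates instead. Sort $1,|s_1(x)|,\dots,|s_N(x)|$ into $r_1\le\dots\le r_{N+1}$ and put $r_0=0$. Batcher's network~\cite{Bat} does this with $\mathcal{O}(N\log^2N)$ maxima and minima in depth $\mathcal{O}(\log^2N)$. With $N+1$ further copies of $\Phi$ compute, for $1\le l\le N+1$,
\begin{align*}
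p_{jl}&:=\min\{r_l,s_j(x+r_lv)\},\\
q_{jl}&:=\min\{r_{l-1},s_j(x+r_lv)\}.
\end{align*}
Exactly one index $l$ satisfies $r_{l-1}=0<r_l$, and for this index $r_l=t(x)$. Thus \eqref{eq:ray} yields
\begin{equation}\label{eq:gate}
g_j^+=\sum_{l=1}^{N+1}\big(\1_{p_{jl}>0}-\1_{q_{jl}>0}\big).
\end{equation}

Now evaluate $\Phi$ at $x$ once more. When neuron $j$ receives the argument $s$, put $z:=s-\ReLU(s)+\ReLU(-s)$ and let the neuron return
\begin{align*}
\ReLU(s)&+\sum_l\big[\ReLU(p_{jl}+z)-\ReLU(p_{jl})\big]\\
&-\sum_l\big[\ReLU(q_{jl}+z)-\ReLU(q_{jl})\big].
\end{align*}
The value of $z$ is always zero, so no value changes. However, $\nder z=\1_{s=0}\nder s$. The derivatives of $p_{jl}$ and $q_{jl}$ cancel within the brackets. By \eqref{eq:gate} the new neuron has the derivative
\[
(\1_{s>0}+g_j^+\1_{s=0})\,\nder s=g_j^+\,\nder s .
\]
Hence the output has the derivative $J(g^+)$. The program has size $\mathcal{O}(M^2)$ and depth $\mathcal{O}(L+\log^2M)$, and Lemma~\ref{lem:prog}(a) completes the proof.
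\end{proof}

A CPL map is affine near each point at which it is differentiable. So $\nder\Psi$ equals the classical derivative wherever the latter exists.

\section{Stability of the chain rule}\label{sec:main}
The repair relies on exact cancellations. We now show that no efficient construction is stable. For $x\in\R^2$ and $r\in\R$ define $\mu(x,r)\in\R^2$ by
\[
\mu(x,r)_i:=\clip\big(x_i,\ReLU(2r-\|x\|_\infty)\big).
\]
It equals $x$ if $\|x\|_\infty\le r$ and vanishes if $\|x\|_\infty\ge2r$. Moreover, $|\mu(x,r)|\le|x|$ and $\mu(\cdot,r)$ is $\sqrt2$-Lipschitz. Given $B_0,\dots,B_n\in\R^{2\times2}$, consider
\begin{equation}\label{eq:F}
F(x,c):=B_0x+\sum_{k=1}^n(B_k-B_{k-1})\,\mu(x,2^{-k}c).
\end{equation}
This map $\R^3\to\R^2$ is realized with constant depth and size $\mathcal{O}(n)$. It equals $B_0x$ for $\|x\|_\infty\ge c$ and $B_nx$ for $\|x\|_\infty\le2^{-n}c$. For $2^{-k}c\le\|x\|_\infty\le2^{1-k}c$ we have
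\begin{equation}\label{eq:annulus}
F(x,c)=B_{k-1}x+(B_k-B_{k-1})\,\mu(x,2^{-k}c).
\end{equation}
We use two instances. The \emph{cut-off} $F_m$ has $n=m$ and $B_k=(k/m)\Id$. The \emph{twist} $T_m$ has $n=100m$, and $B_k$ is the rotation by $k\alpha$ with $\alpha:=2\pi/100$. A map is called $\lambda$-bi-Lipschitz if it multiplies all distances by factors in $[1/\lambda,\lambda]$.

\begin{theorem}\label{thm:main}
Let $m\in\N$ and let $\Psi$ be a network of depth $L$, with arbitrary width and weights.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\rl\Psi-F_m$ is $\frac14$-Lipschitz near the origin, then
\[
\delta(\Psi,F_m,0)\ge\frac1{16\log_2L+88}-\frac2m .
\]
\item For every $c$ the map $T_m(\cdot,c)$ is $2$-bi-Lipschitz. Suppose that $\rl\Psi-T_m$ is $\frac14$-Lipschitz near the origin. Suppose also that, for some $\eta>0$ and all $\eta$-perturbations $\Psi'$, the map $\rl\Psi'(\cdot,0)$ is $\lambda$-bi-Lipschitz on $\{|x|<\eta\}$. Then
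\[
L\ge\frac{\exp(4m/\lambda^2)}{16\lambda^2}.
\]
\end{enumerate}
\end{theorem}

The proof compares two counts of scales. A rigid map can change its derivative only slowly from one dyadic scale to the next. This is a classical principle, see John~\cite{John} and, for the logarithmic spiral, Freedman and He~\cite{FH}. The new ingredient is that any two outputs of the chain rule can be joined within about $\log L$ scales, by a map whose derivatives are again outputs of the chain rule.

For the rest of this section let $Q:=Q(0)$ be the box of $\Psi=((A_k,b_k))_{k=1}^L$ at the origin. Let $\bar A_1$ and $B(g)$ consist of the first two columns of $A_1$ and $J(g)$, and let $\Delta$ be the diameter of $B(Q)$. Given $g^0,g^1\in Q$ and a neuron $j$ of layer $k$, let $u_j^\top$ and $v_j$ be the corresponding row and column, respectively, of
\[
A_kG^1_{k-1}\cdots G_1^1\bar A_1\quad\text{and}\quad A_LG^0_{L-1}\cdots G^0_{k+1}A_{k+1}.
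\]
For $p\in[0,1]$ let $h_p\colon\R^2\to\R^2$ be computed with the matrices $\bar A_1,A_2,\dots,A_L$, without biases, and with the activation
\begin{equation}\label{eq:act}
s\mapsto g_j^0s+(g_j^1-g_j^0)\clip(s,p|u_j|)
\end{equation}
at neuron $j$. Put $h:=h_1$. Note that $h_0(x)=B(g^0)x$ and $h_p(x)=p\,h(x/p)$ for $p>0$.

\begin{lemma}\label{lem:patch}
For all $x,y\in\R^2$ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $h(x)-h(y)=B(g)(x-y)$ for some $g\in Q$.
\item $h(x)=B(g^1)x$ if $|x|\le1$.
\item $|h(x)-B(g^0)x|\le4L\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference quotients of \eqref{eq:act} lie between $g_j^0$ and $g_j^1$. As $Q$ is a box, this gives (a). If $|x|\le1$, then by induction neuron $j$ receives the argument $u_j^\top x$, which is not clipped. This gives (b).

Separating the two terms of \eqref{eq:act} in every layer yields
\[
h(x)=B(g^0)x+\sum_j(g_j^1-g_j^0)\clip(\sigma_j,|u_j|)\,v_j,
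\]
where $\sigma_j$ is the argument of neuron $j$. Hence
\begin{equation}\label{eq:sum}
|h(x)-B(g^0)x|\le\sum_j|g_j^1-g_j^0|\,|u_j|\,|v_j|.
\end{equation}
Fix a layer $k$ and a set $S$ of its neurons. Let $g^S\in Q$ agree with $g^1$ on $S$ and on all earlier layers, and with $g^0$ elsewhere. Then
\[
B(g^S)=B(g^\emptyset)+\sum_{j\in S}(g_j^1-g_j^0)\,v_ju_j^\top .
\]
Fix one of the four matrix entries. Comparing the set $S$ of summands for which this entry is positive with its complement shows that the absolute values of this entry sum to at most $\Delta$ over the layer. Since $|u_j||v_j|$ is at most the sum of the absolute values of the entries of $v_ju_j^\top$, each layer contributes at most $4\Delta$ to \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\eps$ be the largest distance of a matrix in $B(Q)$ from the segment $\{t\,\Id\colon 0\le t\le1\}$. By \eqref{eq:annulus} and convexity, the first two columns of every element of $\partial F_m(0)$ are within $\sqrt2/m$ of this segment. Thus $\delta(\Psi,F_m,0)\ge\eps-2/m$. We may assume $\eps\le1/2$, so that $\Delta\le2$.

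The map $F_m$ equals $0$ on one open cone and $x$ on another. Evaluating $\nder\Psi$ at suitable points of these cones near the origin, we find $g^0,g^1\in Q$ with
\[
\|B(g^0)\|\le\tfrac14,\qquad\|B(g^1)-\Id\|\le\tfrac14 .
\]
Let $h$ be the corresponding map. Identify $\R^2$ with $\mathbb{C}$ and put $q(x):=h(x)/x$. By Lemma~\ref{lem:patch}(a), every complex difference quotient of $h$ has an imaginary part of modulus at most $\eps$. As $h(0)=0$, this includes the values of $q$. Taking real parts in
\[
(1+i)\,q((1+i)x)=q(x)+i\,\frac{h(x+ix)-h(x)}{ix}
\]
we obtain
\[
|\operatorname{Re}q((1+i)x)-\operatorname{Re}q(x)|\le2\eps .
\]
Let $\nu:=\lceil2\log_2(32L)\rceil\le2\log_2L+11$, so that $|1+i|^\nu\ge32L$. Parts (b) and (c) of Lemma~\ref{lem:patch} give
\[
\operatorname{Re}q(1)\ge\tfrac34,\qquad|q((1+i)^\nu)|\le\tfrac14+\tfrac{8L}{32L}=\tfrac12 .
\]
Therefore $2\nu\eps\ge1/4$, which proves the claim.
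\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first consider $T:=T_m(\cdot,c)$, which is the identity for $c\le0$. Let $c>0$. By \eqref{eq:annulus}, $T$ is $(1+\sqrt2\alpha)$-Lipschitz and $\big||T(x)|-|x|\big|\le\alpha|x|$. Let $\|y\|_\infty\le\|x\|_\infty$. If $\|y\|_\infty\le\|x\|_\infty/8$, then $|y|\le|x|/4$ and
\[
|T(x)-T(y)|\ge\tfrac{3-5\alpha}4|x|\ge(\tfrac35-\alpha)|x-y|\ge\tfrac12|x-y|.
\]
Otherwise $\mu(\cdot,2^{-k}c)$ fixes both points if $2^{-k}c\ge\|x\|_\infty$ and vanishes at both if $2^{-k}c\le\|x\|_\infty/16$. At most four indices $k$ remain. By \eqref{eq:F}, $T(x)-T(y)$ differs from some $B_l(x-y)$ by at most $4\sqrt2\alpha|x-y|\le|x-y|/2$. So $T$ is $2$-bi-Lipschitz.

We turn to $\Psi$. By Lemma~\ref{lem:pert}(b),
\begin{equation}\label{eq:cond}
1/\lambda\le|B(g)e|\le\lambda\quad\text{for }g\in Q,\ |e|=1 .
\end{equation}
In particular $\Delta\le2\lambda$. As $Q$ is convex, the non-zero vector $B(g)e_1$ has a continuous polar angle $\theta\colon Q\to\R$.

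Let $z(g)\in\R^N$ list the vectors $G_kA_k\cdots G_1\bar A_1e_1$ for $k<L$, and let $Z:=z(Q)$. The output $B(g)e_1$ is a linear function of $z(g)$. The vector $z(g)$ determines the argument of each gate, so the fibres of $z$ are given by linear equations in $g$ and are convex. Hence $\theta$ is constant on them. Since $Q$ is compact, $\theta$ descends to a continuous function on $Z$. Consequently, along \emph{any} path in $Z$ from $z(g^0)$ to $z(g^1)$ the output turns by the same total angle $\theta(g^1)-\theta(g^0)$. We compare two paths.

Let $a(x,c)\in\R^N$ be the values returned by the hidden neurons of $\Psi$, and fix a small $c>0$. As in \eqref{eq:secant},
\[
t\mapsto\big(a(te_1,c)-a(0,c)\big)/t,\qquad 2^{-100m}c\le t\le c,
\]
is a path in $Z$. Its output stays within $1/4$ of $T_m(te_1,c)/t$. By \eqref{eq:annulus}, the latter runs $m$ times around the regular $100$-gon inscribed in the unit circle. Writing the endpoints of the path as $z(g^0)$ and $z(g^1)$, we get
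\begin{equation}\label{eq:wind}
|\theta(g^1)-\theta(g^0)|\ge2\pi m-1 .
\end{equation}

The second path consists of the values returned by the hidden neurons of $h_p$ at $e_1$, for $0\le p\le1$. It lies in $Z$, joins $z(g^0)$ to $z(g^1)$, and has the output $h_p(e_1)$. For $p\le p_0:=(16\lambda^2L)^{-1}$, Lemma~\ref{lem:patch}(c) and \eqref{eq:cond} give
\[
|h_p(e_1)-h_0(e_1)|\le8\lambda Lp\le\tfrac12|h_0(e_1)|,
\]
so on $[0,p_0]$ the output turns by less than $1$. On $[p_0,1]$ it has the direction of $h(te_1)$ with $t=1/p$. By Lemma~\ref{lem:patch}(a) and \eqref{eq:cond}, the curve $t\mapsto h(te_1)$ is $\lambda$-Lipschitz and satisfies $|h(te_1)|\ge t/\lambda$. Its angular speed is thus at most $\lambda^2/t$. Integrating and using \eqref{eq:wind}, we arrive at
\[
4m\le2\pi m-2\le\lambda^2\ln(16\lambda^2L).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:prog}(b), skip connections change these depth bounds only by a constant factor.

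\section{Optimality of the depth bound}\label{sec:sharp}
The logarithm in Theorem~\ref{thm:main}(i) is the true order. Our construction uses lacunary series, in the way they are used to show that Young's integral~\cite{You} fails at the critical H\"older exponent.

\begin{theorem}\label{thm:sharp}
There is a constant $C$ such that for every $m\in\N$ some network $\Psi$ of size at most $2^{Cm}$ satisfies $\rl\Psi=F_m$ and $\delta(\Psi,F_m,0)\le C/m$.
\end{theorem}
\begin{proof}
All implied constants are absolute. Let $n:=4^m$ and $\omega(t):=(\cos t,\sin t)^\top$. For $0\le j<n$ put
\[
U_j:=\sum_{k=1}^m2^{-k}\omega\Big(\frac{4^kj}n\Big),\quad
w_j:=\frac2n\sum_{k=1}^m2^k\omega\Big(\frac{4^kj}n\Big).
\]

\emph{Step 1: Exponential sums.}
Given $\kappa\in\{0,\dots,m\}$, the superscripts $\le$ and $>$ denote the parts of these sums with $k\le\kappa$ and $k>\kappa$. For an interval $I$ of indices we have $|\sum_{j\in I}e^{i\nu j/n}|\lesssim n/|\nu|$ whenever $0<|\nu|\le2n$. Hence
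\begin{equation}\label{eq:E1}
\begin{split}
|U_j^>|+\Big|\sum_{i\in I}w_i^>\Big|&\lesssim2^{-\kappa},\\
|U^\le_{j+1}-U^\le_j|+|w_j^\le|&\lesssim2^\kappa/n,
\end{split}
\end{equation}
and
\begin{equation}\label{eq:E2}
\sum_{j\in I}w_j^>(U_j^>)^\top=(m-\kappa)\frac{|I|}n\Id+\mathcal{O}(4^{-\kappa}).
\end{equation}
For \eqref{eq:E2} note that $2\omega(s)\omega(t)^\top$ is the rotation by $s-t$ plus a matrix with entries $\pm\cos(s+t)$ and $\sin(s+t)$. The rotations belonging to equal frequencies give the main term. All other terms belonging to the frequencies $4^k,4^l$ sum over $I$ to $\mathcal{O}(2^{-k-l})$.

Let $I$ start at $p$, put $\ell:=|I|/n$, and choose $\kappa$ with $4^{-\kappa}\le\ell<4^{1-\kappa}$. From \eqref{eq:E1} we get $|U_j-U_p|\lesssim\sqrt\ell$ on $I$. In particular, for all $j$ and $p$,
\begin{equation}\label{eq:holder}
|U_j-U_p|\lesssim\sqrt{|j-p|/n}.
\end{equation}
Furthermore,
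\begin{equation}\label{eq:area}
\sum_{j\in I}w_j(U_j-U_p)^\top=(m-\kappa)\,\ell\,\Id+\mathcal{O}(\ell).
\end{equation}
Indeed, the part with $w^\le$ is $\mathcal{O}(2^\kappa\ell^{3/2})=\mathcal{O}(\ell)$. The part with $w^>$ and $U^\le$ is $\mathcal{O}(\ell)$ by summation by parts and \eqref{eq:E1}. The remaining part is given by \eqref{eq:E1} and \eqref{eq:E2}.

\emph{Step 2: A stable cut-off.}
Consider the program with $\tau:=2^{-m}\ReLU(c)$, $a_0:=0$ and
\begin{align*}
a_j&:=\clip\big(a_{j-1}+(U_j-U_{j-1})^\top x,\tau\big),\\
H(x,c)&:=\frac1m\sum_{j<n}w_ja_j .
\end{align*}
Choose arbitrary gates in $\{0,1\}$. Each clip passes on the derivative of either its first argument or $\pm\tau$. In the second case we call $j$ a \emph{reset}. The resets cut $\{0,\dots,n-1\}$ into intervals, each starting at $0$ or at a reset. If $p(j)$ is the start of the interval containing $j$, the formal $x$-derivative of $a_j$ is $(U_j-U_{p(j)})^\top$. Summing \eqref{eq:area} over the intervals shows that the formal $x$-derivative of $H$ has the form
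\begin{equation}\label{eq:tube}
t\,\Id+\mathcal{O}(1/m),\qquad t\in[0,1].
\end{equation}
The formal $c$-derivative has norm at most $2^{-m}\sum_j|w_j|/m\lesssim1/m$. The set $\partial F_m(0)$ is convex and contains $0$ and $(\Id\ \ 0)$. So all of $\jac H(0)$ lies within $\mathcal{O}(1/m)$ of it.

\emph{Step 3: $F_m-H$ is $\mathcal{O}(1/m)$-Lipschitz.}
Both maps vanish for $c\le0$, and both have $c$-derivatives of order $1/m$. Fix $c>0$ and $x\ne0$ such that the formal derivative of $H$ with the actual gates is the true one, which is the case a.e. Let $\kappa$ be an element of $\{0,\dots,m\}$ closest to $\log_2(|x|/\tau)$. By \eqref{eq:annulus}, $D_xF_m=(1-\kappa/m)\Id+\mathcal{O}(1/m)$ a.e. In view of \eqref{eq:tube} it suffices to test $D_xH$ on the vector $x$, that is, to prove
\begin{equation}\label{eq:profile}
\sum_jw_j\beta_j=(m-\kappa)x+\mathcal{O}(|x|),
\end{equation}
where $\beta_j:=(U_j-U_{p(j)})^\top x$. Since $\beta_j=a_j-a_{p(j)}$,
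\[
|\beta_j|\lesssim\min\{\tau,|x|\}\lesssim2^{-\kappa}|x|.
\]
So $w^\le$ contributes $\mathcal{O}(|x|)$ to \eqref{eq:profile}. This settles the case $\kappa=m$.

Let $\kappa<m$, so that $|x|\le2^{\kappa+1}\tau$. We claim that $P_j:=U_{p(j)}^\top x$ has total variation $\mathcal{O}(2^\kappa|x|)$. By \eqref{eq:holder}, the indices split into $\mathcal{O}(4^\kappa)$ consecutive blocks on each of which $U_j^\top x$ oscillates by less than $2^{-\kappa-1}|x|\le\tau$. Within a block, all resets therefore occur at the same end of $[-\tau,\tau]$, and $U_j^\top x$ is monotone along them. Thus $P_j$ varies by at most $2^{-\kappa-1}|x|$ after the first reset of the block. The jump at that first reset is $\mathcal{O}(2^{-\kappa}|x|)$, by $P_j=U_j^\top x-\beta_j$ and \eqref{eq:holder}. This proves the claim.

Now write
\[
\beta_j=(U_j^>)^\top x+\big[(U_j^\le)^\top x-P_j\big].
\]
The bracket has supremum and total variation $\mathcal{O}(2^\kappa|x|)$. Summation by parts and \eqref{eq:E1} bound its sum against $w^>$ by $\mathcal{O}(|x|)$. Applying \eqref{eq:E2} to the first term gives \eqref{eq:profile}.

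\emph{Step 4: Correction.}
The resets and their sides are determined by the signs of $\mathcal{O}(n^2)$ linear forms in $(x,c)$. Hence each coordinate of $F_m-H$ has $2^{\mathcal{O}(m)}$ linear pieces $\ell_i$. A scalar CPL function is a maximum of minima of its pieces~\cite{Ovc}. One minimum for each cell of the arrangement of the planes $\{\ell_i=\ell_{i'}\}$ suffices, so this formula has size $2^{\mathcal{O}(m)}$. All its formal derivatives are convex combinations of the $D\ell_i$, and these are $\mathcal{O}(1/m)$ by Step~3. Add the two formulas to $H$ and apply Lemma~\ref{lem:prog}(b) at the origin.
\end{proof}

Theorems~\ref{thm:main}(i) and~\ref{thm:sharp} combine to the following statement.

\begin{corollary}
For every fixed $A\ge C$, the least depth of a network $\Psi$ with $\rl\Psi=F_m$ and $\delta(\Psi,F_m,0)\le A/m$ is $2^{\Theta(m)}$ as $m\to\infty$. The same holds for the least size.
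\end{corollary}

\section{Scalar Functions}\label{sec:scalar}
The proof of Theorem~\ref{thm:main} needs two outputs. We give two obstructions for a single output. The first shows that an exact chain rule may be unattainable at any size. Its use of convex and concave edges is reminiscent of the obstruction to read-once formulas for polyhedra in~\cite{DGHS}.

\begin{theorem}\label{thm:never}
Let
\begin{align*}
f(x,y):={}&\ReLU(\min\{y,-x\})\\
&-\ReLU(\min\{-y,2-|x|+y\}).
\end{align*}
For every network $\Psi$ with $\rl\Psi=f$ there is a point $q\in\R^2$ with $\jac\Psi(q)\not\subseteq\partial f(q)$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the closed polygon through $p:=(-3,0)$, $(-2,1)$, $(-1,0)$, $(0,-\frac12)$, $p':=(1,0)$, $(2,1)$, $(3,0)$ and $(0,-3)$. Then $f=\max\{y,0\}$ near $p$ and $f=\min\{y,0\}$ near $p'$. Near the open arc from $p$ to $p'$ we have $f=y$, and near the other open arc $f=0$.

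Suppose that some program agrees with $f$ near $\Gamma$ and satisfies $\jac\subseteq\partial f$ on $\Gamma$. Take one with the fewest ReLU nodes. It has at least one, since $f$ is not affine near $p$. If $\ReLU(s)$ is the last of them, the output has the form $r+\beta\ReLU(s)$ with $\beta\in\R$, where $P_0:=r$ and $P_1:=r+\beta s$ are programs with fewer ReLU nodes.

Assume $\beta\ge0$. Then $f=\max\{P_0,P_1\}$ near $\Gamma$. Let $q\in\Gamma$ satisfy $P_i(q)=f(q)$. Then $\beta=0$ or $i$ is an admissible value of the last gate at $q$, so
\begin{equation}\label{eq:inherit}
\jac P_i(q)\subseteq\partial f(q).
\end{equation}
If $q\neq p$, then $f$ is concave near $q$. For $q'$ near $q$, \eqref{eq:secant} and \eqref{eq:inherit} give
\[
P_i(q')\ge f(q)+\min_{w\in\partial f(q)}w(q'-q)=f(q'),
\]
and therefore $P_i=f$ near $q$. Thus $\{P_i=f\}$ is open and closed in the connected set $\Gamma\setminus\{p\}$. For some $i$ it is non-empty, and then $P_i=f$ near $\Gamma\setminus\{p\}$.

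By continuity $P_i(p)=f(p)$, so \eqref{eq:inherit} holds on all of $\Gamma$. As $\partial f(p)=\{0\}\times[0,1]$, it follows from \eqref{eq:secant} that $P_i$ depends only on $y$ near $p$. Since $\Gamma$ crosses the line $y=0$ at $p$, we conclude that $P_i=f$ near $p$ as well. This contradicts minimality. For $\beta<0$ the output is a minimum, and the same argument applies with $p$ and $p'$ exchanged.
\end{proof}

The second obstruction is quantitative. In high dimension the Lipschitz constant itself is unstable.

\begin{theorem}\label{thm:lip}
For $n\ge2$ there is a function $f_n(X,y,z)$ on $\R^{n\times n}\times\R^n\times\R^n$, realized with size $\mathcal{O}(n^2\log n)$ and depth $\mathcal{O}(\log n)$, which is $1$-Lipschitz in $X$ for the spectral norm and has the following property. Every network of depth $L$ with $N$ hidden neurons that realizes $f_n$ has, for every $\eta>0$, an $\eta$-perturbation whose Lipschitz constant in $X$ is at least
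\[
\frac{\sqrt n}{17L\,(2+\ln(N+1))}.
\]
\end{theorem}
\begin{proof}
The function $\phi(a,b):=(|b+a|-|b-a|)/2$ equals $a\sign b$ if $|a|\le|b|$. Put
\begin{align*}
\rho&:=\ReLU\Big(\min_i\min\{|y_i|,|z_i|\}-\max_{i,l}|X_{il}|\Big),\\
f_n&:=\clip\Big(\frac1n\sum_{i,l}\phi(\phi(X_{il},y_i),z_l),\,\rho\Big).
\end{align*}
Then $f_n=\clip(\sign(y)^\top X\sign(z)/n,\rho)$, which is $1$-Lipschitz in $X$. For $\xi,\zeta\in\{\pm1\}^n$ and $t>0$ we have $f_n=\xi^\top X\zeta/n$ near $(0,t\xi,t\zeta)$.

Take a network realizing $f_n$, and let $P(g)\in\R^{n\times n}$ be the $X$-part of $J(g)$ for $g\in Q(0)$. Every matrix $\xi\zeta^\top/n$ occurs among the $P(g)$. Let $\Lambda$ be the least constant with $|\langle P(g),X\rangle|\le\Lambda\|X\|$ for all $g$ and $X$. It is attained at a vertex of $Q(0)$, so by Lemma~\ref{lem:pert}(a) it suffices to bound $\Lambda$ from below.

Fix $g^0\in Q(0)$. Let $u_0:=P(g^0)$, whose Frobenius norm satisfies $\|u_0\|_F\le\Lambda$. Let $u_j$ be the formal $X$-gradient of $s_j$ for the gates $g^0$. Given $g\in Q(0)$, replace its entries by those of $g^0$ one layer at a time, starting at the input. This gives
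\[
P(g)=u_0+\sum_{j=1}^N\alpha_j(g)\,u_j ,
\]
where $\alpha_j(g)$ is $g_j-g_j^0$ times the entry of $A_LG_{L-1}\cdots G_{k+1}A_{k+1}$ belonging to neuron $j$ of layer $k$. Replacing only a subset of a layer, as in Lemma~\ref{lem:patch}, shows that
\[
\sum_{j\text{ in layer }k}|\alpha_j(g)|\,|\langle u_j,X\rangle|\le2\Lambda\|X\|.
\]
For a standard Gaussian matrix $X$ we have $\mathbb{E}\|X\|\le2\sqrt n$ \cite[Thm.~7.3.1]{Ver} and $\mathbb{E}|\langle u,X\rangle|=\sqrt{2/\pi}\,\|u\|_F$. Averaging and summing over the layers yields, for every $g\in Q(0)$,
\begin{equation}\label{eq:l1}
\|u_0\|_F+\sum_{j=1}^N|\alpha_j(g)|\,\|u_j\|_F\le6L\Lambda\sqrt n .
\end{equation}

For uniformly random sign vectors and $p\ge2$, hypercontractivity gives $\|\xi^\top u\zeta\|_{L^p}\le p\|u\|_F$ \cite[Thm.~9.21]{OD}. With $p:=2+\ln(N+1)$ we have $(N+1)^{1/p}\le e$. So there exist $\xi,\zeta$ with $|\xi^\top u_j\zeta|\le ep\|u_j\|_F$ for all $0\le j\le N$. Choose $g$ with $P(g)=\xi\zeta^\top/n$. Then \eqref{eq:l1} implies
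\[
n=\xi^\top P(g)\zeta\le6epL\Lambda\sqrt n .\qedhere
\]
\end{proof}

This bound gives no information for $L\ge\sqrt n$. We do not know whether scalar functions admit exponential size bounds that hold at every depth and tolerate an inverse polynomial defect.

\section{Consequences for Approximation Theory}
Theorem~\ref{thm:repair} removes the exceptional set from Sobolev estimates such as the local and global ones in \cite[Sec.~V, VI]{BEGJ}.

\begin{corollary}
Let $\Omega$ be open, let $f\in C^1(\Omega)$, and let $E\colon\Omega\to[0,\infty)$ be continuous. If $\|Df-\nder\Phi\|\le E$ a.e.\@ on $\Omega$, then the network $\Psi$ of Theorem~\ref{thm:repair} satisfies $\|Df-\nder\Psi\|\le E$ everywhere on $\Omega$.
\end{corollary}
\begin{proof}
The matrix $\nder\Psi(x)$ is the Jacobian of $\rl\Phi$ on an open set with $x$ in its closure. Approach $x$ through points of this set at which the estimate holds for this Jacobian.
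\end{proof}

The other results limit what such estimates say about nearby networks. By Theorem~\ref{thm:main}(ii), every network of depth polynomial in $m$ that realizes the $2$-bi-Lipschitz family $T_m$ has arbitrarily small perturbations whose bi-Lipschitz constant in $x$ is at least of order $\sqrt{m/\log m}$. Note that the lower bounds use the singular point of the target. They do not concern smooth targets or merely uniform approximation.

They also apply to certification. Products of matrix norms, the gate-wise bounds of~\cite{VS} and the neuron-wise semidefinite bounds of~\cite{Faz} use only that each activation has slopes in $[0,1]$. Any certificate of this kind covers all matrices $J(g)$, and is therefore subject to Theorems~\ref{thm:main} and~\ref{thm:lip} however the network is chosen.

\section{Relation to backpropagation}
When $\rl\Phi(x)$ is differentiated with respect to all weights and every neuron has its own bias, backpropagation returns a Clarke subgradient~\cite{LPA,BB}. The reason is the one behind Lemma~\ref{lem:pert}(a): each way of breaking ties is realized by nearby biases. For derivatives with respect to the input, or to parameters in front of a frozen network, the same fact turns wrong outputs of the chain rule into derivatives of nearby networks.

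An absolute rounding error in the argument of a neuron acts like a perturbation of its bias. Since $F_m$ is positively homogeneous, $\partial F_m(0)$ contains its Jacobians at all inputs. Theorem~\ref{thm:main}(i) thus has the following reading. For any network realizing $F_m$ with $\log L$ small compared to $m$, arbitrarily small worst-case errors can make backpropagation return a matrix at distance at least of order $1/\log L$ from every Jacobian of $F_m$. The stability sought in~\cite{KL} has to come from a different algorithm or from further assumptions on the function.

\begin{thebibliography}{99}
\bibitem{BEGJ} J.~Berner, D.~Elbr\"achter, P.~Grohs, and A.~Jentzen, ``Towards a regularity theory for ReLU networks -- chain rule and global error estimates,'' arXiv:1905.04992, 2019.
\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, and P.~Petersen, ``Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms,'' \emph{Anal. Appl.}, vol.~18, pp.~803--859, 2020.
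\bibitem{HK} R.~Hong and A.~Kratsios, ``Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity,'' arXiv:2409.12335, 2024.
\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. ICLR}, 2018.
\bibitem{Nes} Y.~Nesterov, ``Lexicographic differentiation of nonsmooth functions,'' \emph{Math. Program.}, vol.~104, pp.~669--700, 2005.
\bibitem{KB} K.~A. Khan and P.~I. Barton, ``Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function,'' \emph{ACM Trans. Math. Softw.}, vol.~39, 2013.
\bibitem{KL} S.~Kakade and J.~D. Lee, ``Provably correct automatic subdifferentiation for qualified programs,'' arXiv:1809.08530, 2018.
\bibitem{BP} J.~Bolte and E.~Pauwels, ``Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning,'' \emph{Math. Program.}, vol.~188, pp.~19--51, 2021.
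\bibitem{BBPP} J.~Bolte, R.~Boustany, E.~Pauwels, and B.~Pesquet-Popescu, ``On the complexity of nonsmooth automatic differentiation,'' arXiv:2206.01730, 2022.
\bibitem{TS1} L.~Tian and A.~M.-C. So, ``Testing stationarity concepts for ReLU networks: Hardness, regularity, and robust algorithms,'' arXiv:2302.12261, 2023.
\bibitem{TS2} L.~Tian and A.~M.-C. So, ``Testing approximate stationarity concepts for piecewise affine functions,'' arXiv:2501.03224, 2025.
\bibitem{LPA} W.~Lee, S.~Park, and A.~Aiken, ``On the correctness of automatic differentiation for neural networks with machine-representable parameters,'' arXiv:2301.13370, 2023.
\bibitem{BB} L.~Baumg\"artner and F.~Bethke, ``Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning,'' arXiv:2407.09639, 2024.
\bibitem{GM} M.~Grillo and G.~Mont\'ufar, ``Most ReLU networks admit identifiable parameters,'' arXiv:2605.03601, 2026.
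\bibitem{haz} C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov, and K.~Sreenivasaiah, ``On the complexity of hazard-free circuits,'' \emph{J. ACM}, vol.~66, 2019.
\bibitem{Cla} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{Bat} K.~E. Batcher, ``Sorting networks and their applications,'' in \emph{Proc. AFIPS Spring Joint Comput. Conf.}, 1968, pp.~307--314.
\bibitem{John} F.~John, ``Rotation and strain,'' \emph{Comm. Pure Appl. Math.}, vol.~14, pp.~391--413, 1961.
\bibitem{FH} M.~H. Freedman and Z.-X. He, ``Factoring the logarithmic spiral,'' \emph{Invent. Math.}, vol.~92, pp.~129--138, 1988.
\bibitem{You} L.~C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Math.}, vol.~67, pp.~251--282, 1936.
\bibitem{Ovc} S.~Ovchinnikov, ``Max-min representation of piecewise linear functions,'' \emph{Beitr\"age Algebra Geom.}, vol.~43, pp.~297--302, 2002.
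\bibitem{DGHS} D.~Dobkin, L.~Guibas, J.~Hershberger, and J.~Snoeyink, ``An efficient algorithm for finding the CSG representation of a simple polygon,'' \emph{Algorithmica}, vol.~10, pp.~1--23, 1993.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{VS} A.~Virmaux and K.~Scaman, ``Lipschitz regularity of deep neural networks: Analysis and efficient estimation,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Faz} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas, ``Efficient and accurate estimation of Lipschitz constants for deep neural networks,'' in \emph{Proc. NeurIPS}, 2019.
\end{thebibliography}
\end{document}
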